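\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\score}{\mathit{score}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\viol}{\mathit{viol}}
\newcommand{\cale}{\ensuremath{\mathcal E}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}

\title{Search and Decision Dichotomies for Control by Partition of Voters under Bounded-Width Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Eight of the 44 standard electoral control types ask whether the voters can be split into two groups so that a given candidate wins, or loses, the resulting two-round election. We classify all eight, as decision problems and as search problems, for every pure scoring rule of bounded width, meaning that all but a bounded number of positions receive the same score. Throughout, votes are unweighted and rules are assumed to decide two-candidate elections by majority. Either a successful partition can be found in polynomial time whenever one exists, or the decision problem is NP-complete and the search problem is SAT-equivalent. Explicit conditions on the scoring vector determine which.

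When ties eliminate, constructive control is in polynomial time for $k$-approval for every fixed $k$, and indeed for every fixed vector $(a_1,\dots,a_k,0,\dots,0)$, but is NP-complete for 4-veto. When ties promote, every bounded-width case is NP-complete. Beyond bounded width, we prove three more results about the ties-eliminate model: constructive control is NP-complete whenever the width is at least a fixed positive power of the number of candidates; it is NP-intermediate for some pure scoring rule if $\p\neq\np$; and destructive control is NP-complete for Borda.
\end{abstract}

\section{Introduction}

In control by partition of voters, a chair divides the electorate into two groups. Each group holds an election, and the survivors meet in a final round in which everyone votes. This simple model of districting goes back to the first paper on electoral control~\cite{BTT92}. Its complexity has since been determined one election system at a time.

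Carleton et al.~\cite{CCH22} stressed that a chair needs an actual partition, not just the knowledge that one exists. They showed that the control types known to coincide as sets also have equivalent search problems, and they determined the complexity of those search problems for plurality, veto, and approval. They closed by asking for dichotomy theorems that would do this for whole classes of systems, and they observed that few such theorems exist even for decision problems. For unweighted votes and scoring rules, dichotomies are known for adding voters~\cite{HHS14} and deleting voters~\cite{HS16}. We know of none for partitioning voters.

This paper gives such dichotomies for all eight voter-partition types, for both decision and search (Theorem~\ref{t:main}). They cover the pure scoring rules that decide two-candidate elections by majority and have \emph{bounded width}, that is, whose vectors eventually have the form
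\[
(a_1,\dots,a_s,0,\dots,0,-b_t,\dots,-b_1).
\]
The class contains $k$-approval, $k$-veto, truncated Borda, and the Formula One and Eurovision rules.

The boundary is quite different from the known ones. Constructive control by adding voters is NP-complete for 4-approval and for $(3,2,1,0,\dots,0)$~\cite{Lin12,HHS14}. A partition must meet constraints in two elections at once, so one might expect it to be at least as hard to find. Yet when first-round ties eliminate the tied candidates, we give a polynomial-time algorithm for \emph{every} fixed rule $(a_1,\dots,a_k,0,\dots,0)$. The reason is that the chair is content with a tie in the second group. If many candidates were independently close to winning there, two of them could be lifted to the same score. So there is always a solution in which only a bounded number of candidates need exact treatment, and the others can be handled by rounding a linear program.

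For destructive control the boundary is arithmetic. With ties eliminating, the problem is in polynomial time for $(4,3,0,\dots,0,-3)$ and is NP-complete for $(4,3,0,\dots,0,-2)$ and $(4,3,0,\dots,0,-5)$.

We also obtain results, though not a full classification, for unbounded width in the ties-eliminate model. Constructive control is NP-complete for all rules whose width grows at least as a fixed positive power of the number of candidates. Some restriction on the width is unavoidable: if $\p\neq\np$, there is no P versus NP-complete dichotomy for all pure scoring rules. Destructive control is NP-complete for Borda. Finally, the voter-partition collapse that Carleton et al.\ study for veto holds for no other pure scoring rule that decides two-candidate elections by majority.

\section{Preliminaries}

\subsection{Elections and Scoring Rules}

An election $(C,V)$ has a set $C$ of $m$ candidates and a collection $V$ of linear orders over $C$. Votes are unweighted and are listed one by one. We treat $V$ as a set of distinguishable votes. Under a nonincreasing vector $\alpha=(\alpha_1,\dots,\alpha_m)$, a vote $v$ gives $v(c)=\alpha_i$ points to the candidate $c$ that it ranks in position $i$. For $U\subseteq V$ let $\score_U(c)=\sum_{v\in U}v(c)$. The winners of $U$ are the candidates with the highest score.

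\begin{definition}[see \cite{BD10,HHS14}]
A \emph{pure scoring rule} is a sequence of nonincreasing rational vectors $\alpha^m$, computable in time polynomial in $m$, such that $\alpha^m$ arises from $\alpha^{m+1}$ by deleting one entry. In this paper we also always require $\alpha^2_1>\alpha^2_2$.
\end{definition}

The last requirement says that two-candidate elections are decided by majority. It implies that $\alpha^m$ is nonconstant for all $m\geq2$. So, for example, $k$-approval approves $\min(k,m-1)$ candidates. Our algorithms do not use this requirement.

The \emph{width} of a vector is its length minus the largest multiplicity of an entry. Deleting an entry lowers the width by zero or one, so the width $\omega(m)$ of $\alpha^m$ is nondecreasing. A rule is \emph{wide} if, for some $\epsilon>0$, we have $\omega(m)\geq m^\epsilon$ for all large $m$.

Suppose instead that $\omega$ is bounded. Then from some point on, every new entry equals the unique most frequent one. After shifting and scaling, there is an $m_0$ such that for all $m\geq m_0$,
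\begin{equation}\label{e:form}
\alpha^m=(a_1,\dots,a_s,0,\dots,0,-b_t,\dots,-b_1),
\end{equation}
where $a_1\geq\dots\geq a_s$ and $b_1\geq\dots\geq b_t$ are fixed positive integers whose overall greatest common divisor is~1. We write
\[
k=s+t\geq1,\qquad A=\textstyle\sum_i a_i,\qquad B=\sum_j b_j,
\]
and we take $m_0\geq 2k+2$. The $k$ nonzero positions are the \emph{slots}: $s$ bonus slots and $t$ penalty slots. The \emph{support} $\supp(M)$ of a set $M$ of votes consists of the candidates who occupy a slot in some vote of $M$. When $s=0$ we write $\cost$ for $-\score$.

\subsection{Control Types and Collapses}

\begin{definition}[\cite{BTT92,HHR07}]
An instance of control by partition of voters (PV) is an election $(C,V)$ and a candidate $p\in C$. A partition $(U,V-U)$, either part of which may be empty, defines two first-round elections over $C$. Under ties-promote (TP), all winners of each part advance. Under ties-eliminate (TE), a winner of a part advances only if it is that part's unique winner. The final round uses all of $V$, restricted to the candidates who advance. Constructive control (CC) asks for a partition under which $p$ is a winner (NUW) or the unique winner (UW) of the final round. Destructive control (DC) asks for a partition under which that fails.
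\end{definition}

This gives eight types, with names such as DC-PV-TE-UW\@. Two types \emph{collapse} for a rule if they have the same yes instances~\cite{HHM20,CCH24}.

Fix a winner model. Call $c$ \emph{safe} if $c=p$ or if $p$ wins the election $(\{p,c\},V)$ in that model. Call a set of votes \emph{harmless} if it has at least two winners or its unique winner is safe. A \emph{witness} for a candidate $q$ is a set $U\subseteq V$ whose unique winner is $q$. The following restates the definition.

\begin{proposition}\label{p:te}
Under TE, a partition succeeds for constructive control exactly if one part is a witness for $p$ and the other is harmless. It succeeds for destructive control exactly if
\begin{enumerate}
\item[(A)] neither part is a witness for $p$, or
\item[(B)] some part is a witness for an unsafe candidate.
\end{enumerate}
\end{proposition}

In the constructive case we call $U$ a \emph{solution} if it is a witness for $p$ and $V-U$ is harmless. We call $p$ \emph{dominant} if
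\[
\sum_{v\in V}\max(v(c),v(c'))<\score_V(p)\qquad\text{for all }c,c'\neq p .
\]
If $p$ is dominant, then some part of every partition is a witness for $p$. Otherwise there would be $c,c'\neq p$ with $\score_U(c)+\score_{V-U}(c')\geq\score_V(p)$.

\subsection{Search Problems and Their Complexity}

The search problem of a control type is to output a successful partition or report that none exists. Following~\cite{CCH22}, it is \emph{SAT-equivalent} if some function that solves it is in $\mathrm{FP}^{\np}$ and every function $f$ that solves it satisfies $\np\subseteq\p^f$. Carleton et al.~\cite[Theorem~4.9]{CCH22} prove that if a system has a polynomial-time winner problem, then each of its NP-complete partition-control types has a SAT-equivalent search problem.

We call a type \emph{easy} if its search problem, and hence its decision problem, is solvable in polynomial time. We call it \emph{hard} if its decision problem is NP-complete and its search problem is SAT-equivalent. All our decision problems are in NP, so to prove a type hard it suffices to prove NP-hardness.

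Most of our reductions start from three-dimensional matching (3DM)~\cite{GJ79}. An instance has disjoint sets $X,Y,Z$ of size $n\geq2$ and a set $T\subseteq X\times Y\times Z$ of $N$ triples, with every element in some triple. The question is whether $T$ contains $n$ disjoint triples. We write a triple as $\tau=(x,y,z)$.

\section{Related Work}

The question we address comes from Carleton et al.~\cite{CCH22}, who build on the collapses found in~\cite{HHM20,CCH24}. Chavrimootoo et al.~\cite{CCF26} recently found further collapses and separations. Hemaspaandra, Hemaspaandra, and Menton~\cite{HHM20} showed that, if $\p\neq\np\cap\mathrm{coNP}$, there are systems for which voter-partition control is easy to decide although successful partitions cannot be found in polynomial time. Our main theorem rules this out for pure scoring rules of bounded width.

The closest dichotomies are those of Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS14} for adding voters and of Hemaspaandra and Schnoor~\cite{HS16} for deleting voters and bribery. Pure scoring rules were introduced by Betzler and Dorn~\cite{BD10} in their work on possible winners.

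Partition of voters has been studied for plurality by Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07}, for veto by Maushagen and Rothe~\cite{MR18}, and for Borda by Russell~\cite{Rus07} and by Neveling and Rothe~\cite{NR21}. The plurality and veto cases of our main theorem are due to those papers, in the winner models they treat. Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{EHH15} study variants such as equal-sized parts.

As we recall it, Borda-DC-PV-TE has been listed as belonging to P on the authority of~\cite{Rus07}; see the overviews in~\cite{FR16,NR21}. We have not reexamined that argument. Under the standard definition used here, Theorem~\ref{t:borda} shows that the problem is NP-complete.

We use the rounding method of Beck and Fiala~\cite{BF81}, Dickson's lemma~\cite{Dic13}, and Ladner's delayed diagonalization~\cite{Lad75}. Setting scores by cyclic shifts and dummy candidates is standard~\cite{BD10,HHS14}. The idea of using a ties-promote first round to select a hard-to-find set of finalists comes from the treatment of plurality in~\cite{HHR07}.

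\section{Results}

Sections~\ref{s:alg}--\ref{s:tp} prove the following theorem, and Section~\ref{s:beyond} treats unbounded width. Table~\ref{tab} gives examples.

\begin{theorem}\label{t:main}
Let $\cale$ be a pure scoring rule of bounded width, with vectors as in~\eqref{e:form}. The following hold in both winner models.
\begin{enumerate}
\item $\cale$-CC-PV-TE is easy in the following cases and is hard in all others:
(a)~$t=0$;
(b)~$s=0$ and $t\leq2$;
(c)~the vector is $(0,\dots,0,-1,-1,-1)$;
(d)~the vector is $(1,0,\dots,0,-1)$.
\item $\cale$-DC-PV-TE is easy in the following cases and is hard in all others:
(a)~$t=0$;
(b)~$s=0$;
(c)~$s=1$ and $a_1\geq B$;
(d)~$s=2$, $t=1$, and $2(a_1-a_2)<b_1\leq a_1$.
\item $\cale$-CC-PV-TP and $\cale$-DC-PV-TP are hard.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
Rule & CC-PV-TE & DC-PV-TE & CC/DC-PV-TP\\\hline
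$k$-approval, Formula One, Eurovision & easy & easy & hard\\
$k$-veto for $k\leq3$; \ $(1,0,\dots,0,-1)$ & easy & easy & hard\\
$k$-veto for $k\geq4$; \ $(0,\dots,0,-1,-1,-2)$ & hard & easy & hard\\
$(2,0,\dots,0,-1)$; \ $(4,3,0,\dots,0,-3)$ & hard & easy & hard\\
$(1,0,\dots,0,-2)$; \ $(4,3,0,\dots,0,-2)$ & hard & hard & hard\\
Borda (Section~\ref{s:beyond}) & hard & hard & not treated here
\end{tabular}
\caption{Examples. Each classification holds in both winner models.}\label{tab}
\end{table}

Constants may depend on the rule. To \emph{guess} an object means to try polynomially many possibilities, checking each resulting partition before it is output. If $m<m_0$, there are only constantly many different rankings, and we can guess how many copies of each lie in $U$. So our algorithms assume $m\geq m_0$.

\subsection{Algorithms for Constructive Control}\label{s:alg}

We start with a version of the Beck--Fiala theorem that preserves certain counts exactly. For $z\in[0,1]^V$ let $\score_z(c)=\sum_v z_v\,v(c)$.

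\begin{lemma}\label{l:round}
Let $t=0$ and $D=2A$. Suppose $V$ is divided into classes and $z\in[0,1]^V$ is a rational vector with an integer sum on each class. In polynomial time we can round the fractional coordinates of $z$ to 0 or 1 so that all class sums are preserved and each score changes by at most $D$.
\end{lemma}
\begin{proof}
Suppose $f>0$ coordinates are fractional. A class that contains one of them contains at least two, so there are at most $f/2$ such classes. The corresponding $f$ votes award $Af$ points, so fewer than $f/2$ candidates receive more than $D$ points from them. Hold fixed the integral coordinates, those class sums, and those candidates' scores. This imposes fewer than $f$ equations on $f$ variables in $[0,1]$, so a vertex of the resulting polytope has a new integral coordinate. Move to such a vertex and repeat.

A candidate keeps its original score until the fractional votes award it at most $D$ points in total. After that its score can change by at most $D$.
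\end{proof}

\begin{theorem}\label{t:bonus}
If $t=0$, then a solution can be found in polynomial time whenever one exists. This remains true if the set of safe candidates is an arbitrary input set containing $p$.
\end{theorem}
\begin{proof}
Call a solution $U$ \emph{lean} if $|U|\leq2\,\score_U(p)$.

\begin{claim}
If there is a solution, then there is a lean one.
\end{claim}
\begin{proof}
Let $U^*$ be a solution, let $S=\score_{U^*}(p)$, and let $P$ consist of the votes of $U^*$ that give $p$ points. Then $|P|\leq S$, and every $U$ with $P\subseteq U\subseteq U^*$ is a witness for $p$.

Start with $U=P$. While $V-U$ has an unsafe unique winner $c$, add to $U$ a vote of $U^*-U$ that gives $c$ points. Such a vote exists, since otherwise $c$ would be the unique winner of $V-U^*$. The process ends at a solution. Each step lowers the top score of $V-U$ by at least~1. That top score can fall by at most $S$ in all, since no candidate receives more than $S$ points from $U^*$. So at the end $|U|\leq2S$.
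\end{proof}

Among the lean solutions, fix $U$ so that the top score $L$ of $V-U$ is as large as possible. Let $S=\score_U(p)$ and $D=2A$. If $S\leq4DA$, then $U$ has constant size and we can guess it. So assume $S>4DA$.

Let $H_0$ consist of all candidates with $\score_U(c)>S/2$, together with the unique winner of $V-U$ or, if there is a tie, two of its winners. Then $p\in H_0$. Since $U$ awards at most $2SA$ points, $|H_0|\leq4A+2$.

Let $H\supseteq H_0$. The \emph{$H$-type} of a vote is the vector of points it gives to the members of $H$. There are at most $(|H|+1)^k$ types. A type is \emph{plentiful} if at least $2D$ votes of that type lie in $V-U$. An \emph{$H$-threat} is a set $M\subseteq U$ of at most $D$ votes, all of plentiful types, such that some $x\notin H$ has
\[
\score_{(V-U)\cup M}(x)>L.
\]
Any such $x$ lies in $\supp(M)$. If $H\subseteq H'$, then every $H'$-threat is an $H$-threat.

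\begin{claim}\label{c:threat}
There is a set $H\supseteq H_0$ of constant size that has no $H$-threat.
\end{claim}
\begin{proof}
Consider any $H\supseteq H_0$. Fix a set $R\subseteq V-U$ consisting of $2D$ votes of each plentiful type. Take a maximal family of $H$-threats $M$ whose sets $\supp(M)-H$ are disjoint from each other and from $\supp(R)$. For a member $M$, let
\[
\ell(M)=\max_{x\notin H}\score_{(V-U)\cup M}(x).
\]
This is an integer in $(L,L+DA]$.

Suppose two members $M,M'$ have the same value $\ell$. Obtain $U'$ from $U$ by replacing the votes of $M\cup M'$ with votes of $R$ of the same types. Members of $H$ keep their scores in both parts. Every other candidate has at most $S/2+2DA<S$ points in $U'$. So $U'$ is a witness for $p$.

In $V-U'$, the candidates of $\supp(M)-H$ have the same scores as in $(V-U)\cup M$, by disjointness. The same holds for $M'$. Everyone else has at most $L$ points. So two candidates tie for first place at $\ell>L$. Thus $U'$ is a lean solution, contradicting the choice of $U$.

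The family therefore has at most $DA$ members. Let $H^+$ be the union of $H$, $\supp(R)$, and the supports of the members. Its size is bounded in terms of $|H|$. The support of every $H$-threat meets $H^+-H$: a member's support contains a candidate outside $H$, and for a nonmember this follows from maximality.

Now set $H_{i+1}=H_i^+$. An $H_{kD}$-threat would be an $H_i$-threat for every $i<kD$. Its support would meet each of the $kD$ disjoint sets $H_{i+1}-H_i$, and also $C-H_{kD}$. But its support has at most $kD$ elements. So $H=H_{kD}$ works.
\end{proof}

Fix $H$ as in Claim~\ref{c:threat}. Let $V_1$ consist of all votes of $V$ of plentiful types, and let $V_0=(V-U)-V_1$. The set $V_0$ has constant size. Call $x\notin H$ \emph{exposed} if $\score_{V_0\cup V_1}(x)>L$. Every exposed $x$ satisfies
\begin{equation}\label{e:slack}
\score_{V-U}(x)\leq L-D.
\end{equation}
Otherwise, at most $D$ votes of $U\cap V_1$ would suffice to raise $x$ above $L$, and they would form a threat.

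The algorithm guesses $H$, the set $V_0$, and the number of votes of each $H$-type in $U$. These determine $S$, $L$, $V_1$, and the exposed candidates. By linear programming it finds $z\in[0,1]^V$ such that
\begin{enumerate}
\item $z$ is 0 on $V_0$, is 1 outside $V_0\cup V_1$, and has the guessed sum on each type;
\item $\score_z(x)\leq S/2$ for all $x\notin H$; and
\item $\score_V(x)-\score_z(x)\leq L-D$ for all exposed $x$.
\end{enumerate}
For the right guess, the characteristic vector of $U$ is feasible by~\eqref{e:slack}. Round $z$ to a set $U'$ by Lemma~\ref{l:round}, using the types as classes.

Members of $H$ have the same scores under $(U',V-U')$ as under $(U,V-U)$. A candidate outside $H$ has at most $S/2+D<S$ points in $U'$. It has at most $L$ points in $V-U'$, by the third condition if it is exposed, and because $V-U'\subseteq V_0\cup V_1$ if it is not. So $U'$ is a witness for $p$. Moreover, the one safe winner or two tied winners of $V-U$ that we put into $H_0$ are still winners of $V-U'$. Hence $V-U'$ is harmless.
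\end{proof}

\begin{theorem}\label{t:othereasy}
CC-PV-TE is easy in cases (b), (c), and (d) of part~1 of Theorem~\ref{t:main}.
\end{theorem}
\begin{proof}
For (b) and (d), guess $\score_U(p)$, the top score of $V-U$, and either one safe candidate or two arbitrary candidates who attain that top score. It remains to find $U$ such that each $\score_U(c)$ lies in a prescribed integer interval.

\emph{Case (d).} The matrix $(v(c))_{c,v}$ is the incidence matrix of a directed graph and so is totally unimodular. Linear programming finds $U$.

\emph{Case (b).} Take a solution for which $W=V-U$ is minimal under inclusion, and let $L$ be the least cost in $W$. Let $e\in W$ be a vote that does not penalize $p$. Then $U\cup\{e\}$ is a witness for $p$. So $W-\{e\}$ has an unsafe unique winner $x_e$, whose cost $\ell_e$ lies in $[L-b_1,L]$. The vote $e$ penalizes $x_e$, since otherwise $x_e$ would be the unique winner of $W$.

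If two such votes $e,e'$ had disjoint supports and $\ell_e=\ell_{e'}$, then $x_e$ and $x_{e'}$ would tie as winners of $W-\{e,e'\}$, contradicting minimality. So a maximal family of such votes with disjoint supports has at most $b_1+1$ members. Their supports and $p$ form a constant-size set $H$ that meets the support of every vote of $W$.

Guess $H$, and put into $U$ all votes whose support misses $H$. Since $t\leq2$, each remaining vote penalizes at most one candidate outside $H$. Group these votes by that candidate, and process them group by group with dynamic programming. The state records the costs in $W$ of the members of $H$ and of the current group's candidate.

\emph{Case (c).} Let $U_0$ consist of the votes that do not veto $p$. For any witness $U$ for $p$, consider the walk from $U_0$ to $U$ that first adds the votes of $U-U_0$ and then removes those of $U_0-U$, one at a time. No step increases $p$'s lead over any candidate, so every set on the walk is a witness for $p$.

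We may thus assume that $U_0$ is a witness for $p$, and also that neither $U_0$ nor $V$ is a solution. Then $V-U_0$ has an unsafe unique winner $r$. We claim that it is necessary and sufficient to find a witness $U$ for $p$ and a candidate $c\notin\{p,r\}$ with
\begin{equation}\label{e:veto}
\cost_{V-U}(c)\leq\cost_{V-U}(r).
\end{equation}
Indeed, suppose $U$ is a witness for $p$ and $r$ is not the unique winner of $V-U$. Each step of the walk changes $r$'s lead over its nearest rival in the complementary part by at most~1. So at some point $r$ ties for first place with some $c$. That point is a solution and satisfies~\eqref{e:veto}. Also $c\neq p$, since otherwise $p$ would be the unique winner of $V$, making $V$ a solution.

Guess $c$. A vote that vetoes $p$ can be left out of $U$ without loss, unless it vetoes $c$ and not $r$. A vote that does not veto $p$ can be put into $U$ without loss, unless it vetoes $r$ and not $c$. So the undecided votes veto sets $\{p,c,x\}$ or $\{r,x,y\}$, with $x,y\notin\{p,c,r\}$. Guess the numbers $i$ and $j$ of votes of these two kinds in $U$. This fixes the costs of $p,c,r$, and leaves a lower bound on the cost of each other candidate.

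View the two kinds of vote as edges $\{*,x\}$ and $\{x,y\}$ of a multigraph, where $*$ is a new vertex. Find a subgraph with the fewest edges that has degree exactly $i$ at $*$ and meets the lower bounds elsewhere. Minimum-weight subgraphs with degrees in prescribed intervals can be found in polynomial time~\cite{Sch03}. If the subgraph has at most $j$ edges of the second kind, add such edges until it has exactly $j$.
\end{proof}

\subsection{Hardness of Constructive Control}

A reduction must cope with the chair's freedom to move every vote and to exploit any tie. The next lemma removes both freedoms. It applies to any scoring vector $\alpha=\alpha^m$.

\begin{lemma}\label{l:pin}
Let $m\geq4$, let $p,q,r\in C$ be distinct, and let $P_1,P_2,F$ be disjoint sets of votes. Put
\[
\Lambda=\sum_{v\in P_1\cup P_2\cup F}\bigl(\max(v(p),v(q))-v(r)\bigr).
\]
Suppose $0<\Lambda\leq\min(\alpha_1-\alpha_{m-1},\,\alpha_2-\alpha_m)$. Suppose also that $v(p)-v(q)\geq\Lambda$ on $P_1$ and $v(q)-v(p)\geq\Lambda$ on $P_2$. In polynomial time we can add votes so that, in either winner model, a solution exists if and only if some $G\subseteq F$ satisfies both of the following:
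\begin{enumerate}
\item $P_1\cup G$ is a witness for $p$.
\item $q$ and $r$ have equal scores in $P_2\cup(F-G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n_0$ be the number of given votes and let $\Delta=\alpha_1-\alpha_{m-1}$. For each $c\notin\{p,q,r\}$, add $n_0+1$ copies of the pair
\[
q>r>\cdots>c>p,\qquad r>q>\cdots>c>p.
\]
Call these votes $P_3$. They make $q$ and $r$ unsafe. In $P_3$, the candidates $q$ and $r$ have equal scores, and everyone else trails them by at least $(n_0+1)\Delta$.

Suppose $U$ is a witness for $p$, and $c\neq r$ has at least $r$'s score in $V-U$. Then
\begin{equation}\label{e:pin}
0<\score_U(p)+\score_{V-U}(c)-\score_V(r)\leq\sum_{v\in V}\bigl(\max(v(p),v(c))-v(r)\bigr).
\end{equation}
Since $\max(v(p),v(q))\geq\alpha_{m-1}$, the given votes contribute at most $\Lambda+n_0\Delta$ to the last sum. If $c\neq q$, then $P_3$ contributes at most $-(n_0+1)\Delta$, which contradicts~\eqref{e:pin}. So $c=q$, and the last sum equals $\Lambda$.

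A vote of $P_1$ outside $U$, or a vote of $P_2\cup P_3$ inside $U$, would put the middle expression of~\eqref{e:pin} at least $\Lambda$ below the last sum. That is impossible, so $U=P_1\cup G$ for some $G\subseteq F$.

If $U$ is a solution, then such a $c$ exists because $r$ is unsafe. Since $q$ is unsafe too, $q$ and $r$ tie in $V-U$. Conversely, suppose $G$ satisfies both conditions. By the above, no third candidate reaches $r$'s score in the complement of $P_1\cup G$. So that complement is harmless.
\end{proof}

In constructions for bounded-width rules, we often describe a vote by naming the occupants of some slots. Unless we say otherwise, each remaining slot holds a fresh dummy candidate, who gets 0 points in every other vote. Further dummies are added if needed to reach $m_0$ candidates.

A \emph{threshold instance} consists of candidates $K$, integers $\theta(c)$ for $c\in K$ written in unary, and votes $F$ whose named slot occupants lie in $K$. It asks for $G\subseteq F$ with $\score_G(c)\leq\theta(c)$ for all $c\in K$.

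\begin{lemma}\label{l:threshold}
\begin{enumerate}
\item The threshold problem is NP-hard if $s,t\geq1$ and the vector is not $(1,0,\dots,0,-1)$.
\item If $b_1>b_t$, the version that also prescribes $|G|=\kappa$ is NP-hard, even when only the slots $b_1$ and $b_t$ have named occupants.
\end{enumerate}
\end{lemma}
\begin{proof}
We reduce from 3DM, making the elements candidates.

\emph{Part 1.} If $s\geq2$, each triple gives one vote with $x,y,z$ in the slots $b_1,a_1,a_2$. Their thresholds are $-b_1,a_1,a_2$. So each $x$ must be used at least once, and each $y$ and $z$ at most once. If $t\geq2$, use instead the slots $b_1,b_2,a_1$ and the thresholds $-b_1,-b_2,a_1$. In both cases the feasible sets are the perfect matchings.

Now let $s=t=1$, with $a=a_1\neq b=b_1$. Write $(u,u')$ for a vote with $u$ first and $u'$ last. Each triple $\tau$ also becomes a candidate.

If $a>b$, use the votes $(\tau,x)$, $(y,\tau)$, $(z,\tau)$ and the thresholds
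\[
\theta(\tau)=\max(0,a-2b),\qquad \theta(x)=-b,\qquad \theta(y)=\theta(z)=a.
\]
The threshold of $\tau$ allows all three votes or none, and it allows the first vote only together with the other two.

If $a<b$, use the votes $(\tau,x)$, $(\tau,y)$, $(z,\tau)$ and the thresholds
\[
\theta(\tau)=\max(0,2a-b),\qquad \theta(x)=\theta(y)=-b,\qquad \theta(z)=a.
\]
The threshold of $\tau$ allows all three votes or none, and it allows either of the first two only together with the third. In both cases a feasible set exists exactly if a perfect matching does.

\emph{Part 2.} Write $\langle u,u'\rangle$ for a vote with $u$ in slot $b_1$ and $u'$ in slot $b_t$. For each triple $\tau$, again a candidate, use $\langle\tau,z\rangle$, $\langle x,\tau\rangle$, $\langle y,\tau\rangle$. Let $\deg z$ be the number of triples containing $z$, and set
\[
\theta(\tau)=-\min(b_1,2b_t),\quad \theta(x)=\theta(y)=-b_1,\quad \theta(z)=-b_t(\deg z-1),\quad \kappa=N+n.
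\]
The thresholds of the elements require at least $N-n$, $n$, and $n$ votes of the three kinds, so these numbers are exact. The $n$ triples whose first vote is omitted therefore have distinct $z$'s. Each of them needs both of its other votes. These are all the chosen votes of those two kinds, so the $n$ triples cover $X$ and $Y$. Conversely, given a perfect matching, take the last two votes of its triples and the first vote of every other triple.
\end{proof}

\begin{lemma}\label{l:offset}
Suppose $t\geq1$, and either $s\geq1$ or $b_1>b_t$. Let $K'$ be a set of candidates other than $p$ and $q$, with integers $e(c)$ given in unary. In polynomial time we can build a set $P$ of votes, each with $v(p)>v(q)$, such that $\score_P(p)-\score_P(c)=e(c)$ for all $c\in K'$.
\end{lemma}
\begin{proof}
Measure scores relative to $p$. First let $s\geq1$. A vote with $c$ in slot $a_i$ and $q$ last raises $c$ by $a_i$. To lower only $c$ by $b_j$, use a vote with $p$ first and $c$ in slot $b_j$, and then raise every member of $K'$ by $a_1$.

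Now let $s=0$. A vote with $c$ in slot $b_j$ and $q$ in another slot lowers $c$ by $b_j$. To raise only $c$ by $b_t$, use a vote with $p$ in slot $b_t$ and $q$ last, and then lower every other member of $K'$ by $b_t$.

In either case the available changes have both signs and greatest common divisor~1. So constantly many of them add up to $+1$, and constantly many add up to $-1$.
\end{proof}

\begin{theorem}\label{t:cchard}
For a bounded-width rule, CC-PV-TE is hard outside the cases listed in part~1 of Theorem~\ref{t:main}.
\end{theorem}
\begin{proof}
Three cases remain.

\emph{Case 1: $s,t\geq1$ and the vector is not $(1,0,\dots,0,-1)$.} Take a threshold instance $(K,\theta,F)$ and new candidates $p,q,r$. Build $P_1$ by Lemma~\ref{l:offset}, with $e(c)=\theta(c)+1$ on $K$ and $e(r)=1$. For each $c\in K\cup\{p,r\}$, add to $P_1$ two votes with $c$ first and $q$ last. Then $\score_{P_1}(p)\geq2a_1$, which no dummy can reach. Let $P_2=\emptyset$.

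Lemma~\ref{l:pin} applies with $\Lambda=1$. Its second condition always holds, and its first condition says that $G$ meets the thresholds.

\emph{Case 2: $s=0$, $t\geq3$, and $b_1>b_t$.} Take an instance from part~2 of Lemma~\ref{l:threshold} and new candidates $p,q,r$. Put $r$ in slot $b_2$ of every vote of $F$. Build $P_1$ with $e(c)=\theta(c)+1$ on $K$ and $e(r)=1-\kappa b_2$. Exchanging $p$ and $q$ in Lemma~\ref{l:offset}, build $P_2$ with
\[
\score_{P_2}(q)-\score_{P_2}(r)=-(|F|-\kappa)b_2.
\]
Finally, add to $P_1$ votes that penalize $q$ and existing dummies only, until $p$ leads every dummy in $P_1$.

Here $\Lambda=1-\kappa b_2-(|F|-\kappa)b_2+|F|b_2=1$, so Lemma~\ref{l:pin} applies. Its second condition says that $|G|=\kappa$. Given that, $p$ leads $r$ by~1 in $P_1\cup G$, and the first condition says that $G$ meets the thresholds.

\emph{Case 3: $t$-veto with $t\geq4$.} We reduce from 3DM\@. The candidates are the elements, $p,q,r,g_1,g_2$, and $m_0$ dummies. Those dummies fill all unnamed slots. The votes are as follows.
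\begin{enumerate}
\item For each triple, one vote vetoes $r,x,y,z$.
\item One vote vetoes $q,g_1,g_2$. Further votes veto only dummies, and each dummy at least once.
\item Each vote in a set $P$ vetoes $p$ and exactly one other nondummy. In $P$, candidate $r$ is never vetoed, $q$ is vetoed exactly $N-n$ times, and everyone else is vetoed more than $N$ times. We make $P$ large enough to be a strict majority of all votes, so $r$ is unsafe.
\end{enumerate}
If $U$ contains $j\geq1$ votes of $P$, then $g_1$ or $g_2$ has at most $1+\lfloor j/2\rfloor\leq j$ vetoes in $U$. So a witness for $p$ avoids $P$. Its triple votes must cover all elements, so their number $i$ is at least $n$. In $V-U$, candidate $r$ has $N-i$ vetoes, $q$ has at least $N-n$, and the others have more than $N$. Thus $V-U$ is harmless only if $i=n$, which gives a perfect matching.

Conversely, a perfect matching together with the votes of the second group is a witness for $p$, and $q$ and $r$ tie as winners of its complement.
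\end{proof}

\subsection{Destructive Control}

Condition~(A) of Proposition~\ref{p:te} is easy to test for bounded-width rules. Guess $c,c'\neq p$. Dynamic programming finds all attainable pairs
\[
\bigl(\score_U(c)-\score_U(p),\ \score_{V-U}(c')-\score_{V-U}(p)\bigr),
\]
with a set $U$ for each, and we look for a pair with both entries nonnegative. So the difficulty lies entirely in~(B), that is, in finding a witness for a given candidate $q$.

\begin{theorem}\label{t:dceasy}
In each case listed in part~2 of Theorem~\ref{t:main}, a witness for $q$ can be found in polynomial time whenever one exists. Hence DC-PV-TE is easy in those cases.
\end{theorem}
\begin{proof}
\emph{Case (a).} Apply Theorem~\ref{t:bonus} to $q$, declaring every candidate safe.

\emph{Case (b).} Let $U_0$ consist of the votes that do not penalize $q$. Adding them to a witness gives a witness. Let $M\subseteq V-U_0$ be minimal such that $U_0\cup M$ is a witness. We show that $|M|$ is bounded by a constant, so that $M$ can be guessed.

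Suppose $M\neq\emptyset$. Put $Q=\cost_M(q)\geq|M|$ and
\[
H=\{c\neq q\mid\cost_{U_0}(c)\leq Q/2\}.
\]
Each member of $H$ has cost greater than $Q/2$ in $M$, so $|H|<2B$. Number the members of $H$. Record in a vector their costs in $U_0$ and the number of votes of each $(H\cup\{q\})$-type in $M$.

Suppose there were a sequence of examples with $|M|\to\infty$. We may assume that $|H|$ is the same in all of them. Dickson's lemma says that every infinite sequence in $\mathbb N^d$ has an infinite coordinatewise nondecreasing subsequence. So there are two examples, with sets $M_1,M_2$ and costs $Q_1,Q_2$, such that $Q_2>2Q_1$ and the second vector is coordinatewise at least the first.

In the second example choose $M'\subsetneq M_2$ with the type counts of $M_1$. In $U_0\cup M'$, candidate $q$ has cost $Q_1$. Each member of $H$ has at least the cost it had in the first example's witness, and so more than $Q_1$. Everyone else has cost greater than $Q_2/2>Q_1$. This contradicts the minimality of $M_2$.

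\emph{Case (c).} A vote that ranks $q$ first is a witness. If there is none, then in every set of votes $q$'s score is at most 0 and the average score is at least 0. So there is no witness.

\emph{Case (d).} We show that if a witness $U$ exists, then one exists with at most three votes. Discard from $U$ the votes that rank $q$ last. If $a_1>a_2$, a vote that ranks $q$ first is a witness by itself. If $a_1=a_2$, the two bonus slots are interchangeable. So we may assume that $q$ is second in $j$ votes of $U$ and occupies no other slot. The average score is nonnegative, so $j\geq1$.

Suppose $j=1$, so that all other candidates have scores below $a_2$. Since $b_1\leq a_1$, each of them must be last at least as often as it is first, and strictly more often if it is ever second. First and last places are equally numerous, so none of them is ever second. Then $U$ is a single vote, whose first candidate has $a_1\geq a_2$ points. This contradiction shows $j\geq2$.

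The hypotheses imply $a_1<2a_2$. So if two of the $j$ votes have different first candidates, those two votes form a witness. Otherwise all $j$ have the same first candidate $y$, and some other vote of $U$ must rank $y$ last. That vote and two of the $j$ form a witness, because $2a_1-b_1<2a_2$.
\end{proof}

\begin{lemma}\label{l:witness}
For every other bounded-width rule, it is NP-hard to decide whether $q$ has a witness. If $A<B$, this holds even when $q$ occupies no slot.
\end{lemma}
\begin{proof}
Here $s,t\geq1$.

\emph{Case 1: $A<B$.} Take a threshold instance $(K,\theta,F)$ and a new candidate $q$ who occupies no slot. A witness for $q$ is a set of votes in which all other scores are negative.

For each $c\in K$, write $-\theta(c)-1$ as a sum of polynomially many terms $a_i$ and $-b_j$. For each term add a vote with $c$ in that slot. If the term is positive, put in that vote's last slot a new candidate who occupies no other slot. This forces the vote into every witness.

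Fill all other unnamed slots, including those of $F$, from a pool of $m_0$ dummies. Rotating the pool cyclically through the slots gives each member $A-B<0$ points. Add enough rotations to outweigh all other points that the pool receives.

If $U$ is a witness, then for each $c\in K$,
\[
-1\geq\score_U(c)\geq\score_{U\cap F}(c)-\theta(c)-1.
\]
So $U\cap F$ meets the thresholds. Conversely, a feasible $G$ together with all added votes is a witness.

\medskip
From now on $A\geq B$. So $s\geq2$, and $q$ has a positive score in every witness. We reduce from 3DM\@. A slot is \emph{open} if it has not yet been filled. Slots still open at the end receive fresh dummies.

\emph{Case 2: $s\geq3$, or $s=2$ and $b_1\leq\min(a_1,2(a_1-a_2))$.} Put $j=\lfloor a_1/a_s\rfloor+1\geq2$ and $S=ja_s$. Then $a_1<S\leq a_1+a_s$. To \emph{settle} a candidate whose score in the votes built so far is $\ell\geq S$, we add $\lfloor(\ell-S)/b_1\rfloor+1$ new votes that rank it last. A settled candidate receives no further slots.

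Start with $j$ votes that have $q$ in position $s$ and a candidate $u_1$ first. If $s\geq3$, they also have a candidate $u_2$ second. Candidate $q$ receives no further slots. Settle $u_1$, and settle $u_2$ if it exists. This gives at least two new votes; for $s=2$ the reason is that $j(a_1-a_2)\geq b_1$.

A \emph{round} starts with two votes $v,v'$ whose bonus slots are all open. Put a new candidate $u$ first in $v$ and second in $v'$, and settle it. Let $v''$ be one of the resulting votes. Put another new candidate $u'$ second in $v$ and first in $v'$.
\begin{itemize}
\item If $s\geq3$, settle $u'$. Position $s$ of $v$ remains open.
\item If $s=2$, also put $u'$ first in $v''$, and then settle it. Its score $2a_1+a_2$ is at least $S+b_1$, so this gives at least two votes. Position $s$ of $v''$ remains open.
\end{itemize}
Either way, a round adds constantly many votes, leaves one spare slot of value $a_s$, and supplies two votes for the next round. Run $(2j-2)n$ rounds. Give $j$ spare slots to each $x\in X$ and $j-2$ to each $z\in Z$. Finally, for each triple add a vote with $y$ first, $z$ in position $s$, and $x$ last.

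A perfect matching together with all nontriple votes is a witness. Indeed, $q$ has $S$ points, the settled candidates have fewer, each $x$ has $S-b_1$, each $z$ has $S-a_s$, and the rest have at most $a_1$.

Conversely, let $U$ be a witness, and consider its most recently constructed vote. That vote's first candidate is penalized only in later votes, if at all, and so has at least $a_1$ points in $U$. Thus $\score_U(q)>a_1$. This forces all $j$ starting votes into $U$, so $\score_U(q)=S$. By induction along the construction, all settling votes lie in $U$, since omitting one would leave the settled candidate with at least $S$ points.

Now each $x$ needs a triple vote. Each $y$ can be in at most one, since $2a_1\geq S$, and each $z$ can be in at most one, since $ja_s=S$. So the triple votes of $U$ form a perfect matching.

\medskip
In the two remaining cases $s=2$. Both use votes $v_0,\dots,v_{2n-1}$ and candidates $u_1,\dots,u_{2n-1}$. The only slot of $q$ is second place in $v_0$. Candidate $u_i$ is first in $v_{i-1}$ if $i$ is odd and second in $v_{i-1}$ if $i$ is even. Its only penalty will be in $v_i$.

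Every witness contains $v_0$ and gives $q$ exactly $a_2$ points. By induction it contains every $v_i$, since otherwise $u_i$ would have at least $a_2$ points. The votes $v_i$ have $n$ open first places and $n$ open second places. Only $v_{2n-1}$ has both open.

\emph{Case 3: $s=2$ and $b_1>a_1$.} Note that $b_1\leq a_1+a_2$. We may assume that some $u_0\in Y$ lies in only one triple, by first adding a triple of new elements. Identify the rest of $Y$ with the $u_i$ of even index, and $Z$ with those of odd index. Rank $u_i$ last in $v_i$ for all $i\geq0$. Give each $x$ one open first place and one open second place, in different votes. For each triple add a vote with $y$ first, $z$ second, and $x$ last.

Under the $v_i$ and a perfect matching, each element has at most $a_1+a_2-b_1<a_2$ points, and no dummy has a bonus. Conversely, in a witness each $x$ needs a triple vote. An element of $Z$ or of $Y-\{u_0\}$ that is used twice has at least $a_1+2a_2-b_1\geq a_2$ points. So the triple votes form a perfect matching.

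\emph{Case 4: $s=2$, $t\geq2$, and $2(a_1-a_2)<b_1\leq a_1$.} In $v_i$, put $u_i$ in slot $b_1$ if $i$ is odd and in slot $b_2$ if $i$ is even. Each of the four slots $a_1,a_2,b_1,b_2$ is now open in exactly $n$ of the $v_i$. Fill these slots, respectively, with the members of $X$, of $Y$, of $Z$, and of a copy $\{z'\mid z\in Z\}$ of $Z$. For each triple add a vote with $z,z',x,y$ in the slots $a_1,a_2,b_1,b_2$.

Under the $v_i$ and a perfect matching, every nondummy other than $q$ has $a_1-b_1$ or $a_2-b_2$ points. Both values are less than $a_2$, and no dummy has a bonus. Conversely, in a witness each $x$ and each $y$ needs a triple vote, and no $z$ is used twice because $2a_1-b_1\geq a_2$.

These cases exhaust the rules not covered by Theorem~\ref{t:dceasy}.
\end{proof}

\begin{theorem}\label{t:dchard}
For a bounded-width rule, DC-PV-TE is hard outside the cases listed in part~2 of Theorem~\ref{t:main}.
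\end{theorem}
\begin{proof}
Take an instance $(C,V,q)$ from Lemma~\ref{l:witness}. Add $M+1$ groups of $k$ new candidates, who get 0 points in the old votes. One group contains $p$, and the other $M$ are \emph{ordinary}. For each group add $k$ votes that rotate it through the slots. In the rotations of ordinary groups, the zero positions begin with $q>p$. For each ordinary group also add a vote with $p$ first and members of that group in the other slots.

Take $M$ to be a sufficiently large constant multiple of $|V|+1$. Since $k\geq2$, a majority prefers $q$ to $p$. A majority prefers $p$ to each other candidate. So $q$ is the only unsafe candidate. Candidate $p$ has $Ma_1+A-B$ points, whereas the bonuses of any other candidate total at most $a_1(|V|+k+1)$. So $p$ is dominant, and control is possible exactly if $q$ has a witness in the new election.

The new votes give no points to old candidates, so a new witness restricts to an old one. If $A\geq B$, an old witness gives $q$ a positive score and remains a witness. If $A<B$, it gives $q$ score 0, and it becomes a new witness once all the rotations are added.
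\end{proof}

\subsection{The Ties-Promote Model}\label{s:tp}

One reduction handles all four types. Use $p$ below as the distinguished candidate for destructive control, and use $w$ for constructive control.

\begin{theorem}\label{t:tp}
Fix a pure scoring rule of bounded width. From a CNF formula we can compute in polynomial time an election with candidates $p,w$ such that the following hold under TP\@. If the formula is satisfiable, some partition makes $w$ the unique final winner. If it is not, every partition makes $p$ the unique final winner.
\end{theorem}
\begin{proof}
The candidates are $p$, $w$, the literals, a set $\Pi$ of $m_0$ \emph{pads}, and some dummies. For a set $C'$ of finalists, let $\viol(C')$ be the number of clauses with no literal in $C'$ plus the number of variables with both literals in $C'$. The formula is satisfiable exactly if $\viol(C')=0$ for some $C'$.

For a set $E$ of literals, let $I_E$ be 1 if $E\cap C'=\emptyset$ and 0 otherwise. We have $I_\emptyset=1$, and the indicator of $\{x,\bar x\}\subseteq C'$ is $I_\emptyset-I_{\{x\}}-I_{\{\bar x\}}+I_{\{x,\bar x\}}$. So $1-2\viol(C')$ is a sum of polynomially many terms $\pm I_E$. When $p,w\in C'$, let $\Phi$ be $w$'s score minus $p$'s score in the final round.

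\emph{Case 1: $s\geq1$.} There are five groups of votes. In any subelection, one vote changes a score difference by at most a constant. So polynomially many copies of a group suffice to outweigh all earlier groups.
\begin{enumerate}
\item Candidate $w$, each literal, and each pad has two \emph{selector} votes. They rank it first and have fresh dummies in the other slots.

\item Fix $\Pi_0\subseteq\Pi$ of size $s-1$. If $\Pi\subseteq C'$, the vote $\Pi_0>E>w>p>\cdots$ contributes $a_sI_E$ to $\Phi$. Exchanging $p$ and $w$ reverses the sign. Use such votes to contribute $\Gamma a_s(1-2\viol(C'))$, with $\Gamma$ large enough to outweigh group~1.

\item For each pad $z$, fix an order of $C-\{p,w,z\}$. For each prefix $Q$ of that order, including the empty and full prefixes, use the three votes
\[
Q>w>z>\cdots>p,\qquad Q>z>p>\cdots>w,\qquad Q>p>w>\cdots.
\]
Let $\alpha$ be the final-round vector and let $i=|Q\cap C'|$. These votes contribute 0 to $\Phi$ if $z\in C'$, and $-(\alpha_{i+1}-\alpha_{i+2})$ otherwise. In the latter case $i$ takes every value from 0 to $|C'|-2$, so the total over all $Q$ is at most $\alpha_{|C'|}-\alpha_1\leq-1$. Use enough copies to make $\Phi<0$ whenever a pad is missing.

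\item Take disjoint sets of new dummies $D_0,D_1,\dots,D_5$, with $|D_0|=t$ and the others of size $s$. For $i=1,\dots,5$ use the pair
\[
p>D_i>\cdots>w>D_0,\qquad D_i>w>\cdots>p>D_0 .
\]
A pair contributes $\alpha_{1+|D_i\cap C'|}-\alpha_1\leq0$ to $\Phi$, and it contributes 0 if $C'$ has no dummies. Over the full candidate set, these ten votes give $p$ a total of $5a_1$, while $\sum_v\max(v(c),v(c'))\leq4a_1$ for all $c,c'\neq p$. Use enough copies to make $p$ dominant.

\item For each $c\notin\{p,w\}$, use the pair $p>w>\cdots>c$ and $w>p>\cdots>c$. These pairs preserve $\Phi$ and dominance. Use enough copies that $p$ outscores each $c\notin\{p,w\}$ in every final round containing both.
\end{enumerate}
Since $p$ is dominant, it always advances. If the formula is unsatisfiable, then $\Phi<0$ whenever $w$ advances, so $p$ is always the unique winner.

Given a satisfying assignment, let $U$ consist of the selectors of $w$, the pads, and the true literals. Exactly those candidates win $U$. By dominance, $p$ is the unique winner of $V-U$. In the final round $\Phi>0$, so $w$ is the unique winner.

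\emph{Case 2: $s=0$.} The dummies are $d_1,\dots,d_t$. There are three groups of votes.
\begin{enumerate}
\item A selector for $c$ ends with $d_1>c>d_2>\cdots>d_t$. It begins with $p$, followed by $w$ unless $c=w$. Candidate $w$ and each pad have one selector, and each literal has two.

\item Fix $\Pi_0\subseteq\Pi$ of size $t-1$. If $C'$ contains all pads and no dummies, the vote $\cdots>w>p>E>\Pi_0>d_1>\cdots>d_t$ contributes $b_tI_E$ to $\Phi$. Use such votes, exchanging $p$ and $w$ for negative terms, to contribute $(b_1+1)b_t(1-2\viol(C'))$.

\item For each pad or literal $c$, use copies of $p>w>\cdots>c>d_1>\cdots>d_t$. Use enough that $p$ outscores $c$ whenever $C'$ contains $p$, $w$, $c$, all pads, and no dummies.
\end{enumerate}
In the first round $p$ is never penalized, so the winners of a part are the candidates it does not penalize. Thus $p$, $w$, and all pads always advance. The dummies $d_2,\dots,d_t$ advance only if a part is empty, in which case $d_1$ advances too.

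If $d_1$ advances, then $p$ is never penalized in the final round and every other finalist is. So $p$ is the unique winner. If $d_1$ does not advance, then no dummy does, and
\[
\Phi=-b_1+(b_1+1)b_t(1-2\viol(C')).
\]
The unique winner is then $w$ if $\viol(C')=0$, and $p$ otherwise.

Given a satisfying assignment, put a vote of group~3 into each part. Separate the two selectors of each false literal, and keep together those of each true literal. Then no dummy advances and $\viol(C')=0$.
\end{proof}

Theorems~\ref{t:bonus}, \ref{t:othereasy}, \ref{t:cchard}, \ref{t:dceasy}, \ref{t:dchard}, and~\ref{t:tp} together prove Theorem~\ref{t:main}.

\subsection{Beyond Bounded Width}\label{s:beyond}

Wide rules include Borda, Dowdall, and $\lfloor m/2\rfloor$-approval. The next theorem makes no assumption about the sizes of the gaps between entries.

\begin{theorem}\label{t:wide}
For every wide pure scoring rule, CC-PV-TE is hard in both winner models.
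\end{theorem}
\begin{proof}
We reduce from 3DM\@. Let $K=X\cup Y\cup Z$ and $\lambda=N+3n+3$. Choose a polynomially bounded $m$ with $\omega(m)\geq4\lambda$, and let $\alpha=\alpha^m$. The candidates are $p,q,r$, the members of $K$, and enough dummies to make $m$ candidates.

Let $h\leq m-\lambda$ be the largest index with $\alpha_h>\alpha_{h+1}$. It exists because $\omega(m)\geq\lambda$. We choose pairwise distinct positions $1$, $\pi$, $\pi+1$, and $i_c,j_c$ for $c\in K$, such that
\begin{enumerate}
\item $h<\pi\leq m-2$ and $N(\alpha_\pi-\alpha_{\pi+1})\leq\alpha_{h+1}-\alpha_{m-1}$;
\item $i_c\leq h$ and $\alpha_{i_c}>\alpha_{j_c}$; and
\item $j_c\leq h$ or $\alpha_{j_c}=\alpha_\pi$.
\end{enumerate}
To do so, note that the entries in positions $h+1,\dots,m-\lambda+1$ are equal. If there are at least $\lambda$ of these positions, choose $\pi$, $\pi+1$, and all $j_c$ among them. Since $h+\lambda-1\geq\omega(m)$, there is room for the $i_c$ in $2,\dots,h$.

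Otherwise $m-h\leq2\lambda-2$, so $(\alpha_2,\dots,\alpha_h)$ has width at least $2\lambda$. We can greedily remove from it $3n$ pairs of unequal entries to serve as the $(i_c,j_c)$. Let $\pi$ give the smallest of the at least $N$ consecutive gaps between positions $h+1$ and $m-1$. In both cases $h\geq2\lambda$.

The set $F$ has one vote per triple $\tau$. It puts $r,p,q$ in positions $1,\pi,\pi+1$. It puts $c\in K$ in position $i_c$ if $c\in\tau$ and in position $j_c$ otherwise. The set $P_2$ has $N-n$ votes with $q$ first, $r$ in position $\pi+1$, and $p$ last. So $q$ and $r$ tie in $P_2\cup(F-G)$ exactly if $|G|=n$.

We build $P_1$ so that $p$ leads $r$ and each $c\in K$ by
\begin{align*}
e(r)&=(\alpha_h-\alpha_{h+1})+n(\alpha_1-\alpha_\pi),\\
e(c)&=2(\alpha_{i_c}-\alpha_\pi)+(n-2)(\alpha_{j_c}-\alpha_\pi).
\end{align*}
After zero terms are dropped, each lead is a sum of terms $\alpha_i-\alpha_l$ with $i\leq h<l\leq m-1$.

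A \emph{block} consists of $h$ votes that rotate $p$, $r$, $K$, and some dummies through the first $h$ positions. The other dummies stay in fixed positions, and $q$ is last. For each term $\alpha_i-\alpha_l$ of a candidate's lead, add a block. In the vote of that block where the candidate has position $i$, exchange it with the dummy in position $l$.

Let $n_1$ be the number of votes now in $P_1\cup F$. None of them ranks $p$ last, so in each of them a dummy gains at most $\alpha_1-\alpha_{m-1}$ on $p$. In an unmodified block no dummy outscores $p$, and the dummy in position $m-1$ trails $p$ by at least $\alpha_1-\alpha_{m-1}$. For each dummy, add $n_1+1$ unmodified blocks with that dummy in position $m-1$. Now $p$ leads $q$ and all dummies in every set $P_1\cup G$.

We have
\[
0<\Lambda=(\alpha_h-\alpha_{h+1})+(N-n)(\alpha_\pi-\alpha_{\pi+1})\leq\alpha_h-\alpha_{m-1},
\]
so Lemma~\ref{l:pin} applies. Let $|G|=n$. In $P_1\cup G$, candidate $p$ leads $r$ by $\alpha_h-\alpha_{h+1}>0$. It leads an element $c$ that occurs in $\nu$ chosen triples by $(2-\nu)(\alpha_{i_c}-\alpha_{j_c})$. Thus $P_1\cup G$ is a witness for $p$ exactly if the chosen triples are disjoint.
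\end{proof}

For adding voters, hardness at one vector length persists at greater lengths, and a dichotomy holds for all pure scoring rules~\cite{HHS14}. Here there are easy rules of arbitrarily large width, and this prevents such a dichotomy.

\begin{theorem}\label{t:ladner}
Fix a winner model. If $\p\neq\np$, there is a pure scoring rule with entries in $\{0,1\}$ for which CC-PV-TE is neither in $\p$ nor NP-hard, even under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
The rule approves $\kappa(m)$ candidates, where $\kappa(1)=\kappa(2)=1$. Let $\mathcal T$ be its control problem. Requirement $2i$ says that the $i$th clocked polynomial-time machine does not decide $\mathcal T$. Requirement $2i+1$ says that the $i$th clocked polynomial-time oracle machine does not decide SAT with oracle $\mathcal T$. We treat the requirements in order.

To define $\kappa(m+1)$, run the first $m$ steps of an exhaustive search for an input that verifies the current requirement. In $m$ steps the search can inspect only elections with at most $m$ candidates, on which the rule is already defined. If it succeeds, move to the next requirement. Set $\kappa(m+1)=\kappa(m)+1$ if the current requirement is even and $\kappa(m)+1\leq(m+1)/2$. Otherwise set $\kappa(m+1)=\kappa(m)$. This defines a polynomial-time computable pure scoring rule.

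Suppose some requirement stays current forever, so that it is false. If it is even, then $\mathcal T\in\p$, and eventually $\kappa(m)=\lfloor m/2\rfloor$. Theorem~\ref{t:wide} gives $\p=\np$. If it is odd, then SAT reduces to $\mathcal T$, and $\kappa$ is eventually constant. Theorem~\ref{t:bonus} gives $\p=\np$. So all requirements are met.
\end{proof}

For Borda, condition~(A) can still be tested by dynamic programming. Condition~(B) is what makes destructive control hard.

\begin{theorem}\label{t:borda}
Borda-DC-PV-TE is hard in both winner models.
\end{theorem}
\begin{proof}
From a 3DM instance form a matrix $\mu$ with columns indexed by $T\cup\{0\}$. For each element $e$ it has two rows, which express the linear forms $\pm(\sum_{\tau\ni e}\xi_\tau-\xi_0)$. It also has six zero rows $g_1,\dots,g_6$. A nonzero 0/1 vector $\xi$ satisfies $\mu\xi\geq0$ exactly if $\xi_0=1$ and the chosen triples form a perfect matching.

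Let $\rho$ be the number of rows and put $L=6\rho(N+1)+20$. The candidates are $p$, $q$, the rows, and $6J$ dummies, where $J\geq L$ is polynomially bounded and large enough for what follows. Among the dummies choose pairwise disjoint sets: a set $E_i$ of size $L$ for each column $i$, and a set $E$ of size $L+\rho$. Let $R_i^-,R_i^0,R_i^+$ be the rows whose entries in column $i$ are $-1,0,1$. Column $i$ gives the \emph{core vote}
\[
R_i^->E_i>q>R_i^0>E>R_i^+>\cdots.
\]
In this vote $q$ leads row $c$ by $(L+\rho)\mu_{ci}+\eta$, where $0\leq\eta\leq\rho$, and $\eta>0$ if $\mu_{ci}\geq0$. Since $L\geq\rho(N+1)$, a nonempty set of core votes puts $q$ ahead of all rows exactly if its characteristic vector satisfies $\mu\xi\geq0$.

Such a set has at least two votes. A member of $E_i$ gains at most $L$ on $q$ in vote $i$ and loses more than $L$ in each other core vote. So the set is a witness for $q$. Thus $q$ has a witness among the core votes exactly if there is a perfect matching.

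Independently of the sets above, divide the dummies into groups $D_1,\dots,D_6$ of size $J$, with indices read modulo~6. A \emph{batch} has, for each $i$, two copies of the first vote below and one copy of the second:
\begin{gather*}
g_i>D_i>q>p>\{g_j\mid j\neq i\}>\cdots,\\
p>D_i>D_{i+1}>\cdots>D_{i+4}>\text{all rows}>D_{i+5}>q.
\end{gather*}
Add $(N+1)m+1$ batches. In each batch $q$ beats $p$ by 12 votes to 6, and $p$ is above any other given candidate in at least 16 of the 18 votes. So $q$ is the only unsafe candidate.

Fix $c,c'\neq p$, and sum $\max(v(c),v(c'))-v(p)$ over one batch. The twelve votes of the first kind contribute at most $4(J+2)+8$. Among the six votes of the second kind, both candidates trail $p$ by at least $J$ in four or more, and by at least $2J$ in two or more. So those votes contribute at most $-6J$. The total is at most $16-2J\leq-1$. The core votes contribute at most $(N+1)m$, so $p$ is dominant.

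Finally, consider the sum of $q$'s leads over $g_1,\dots,g_6$. A core vote contributes at most $6\rho$. A batch vote contributes at most $19-J<-6\rho(N+1)$. So no witness for $q$ contains a batch vote. By Proposition~\ref{p:te}, control is possible exactly if there is a perfect matching.
\end{proof}

We end with the voter-partition collapse whose search versions are compared in~\cite{CCH22}.

\begin{proposition}\label{p:collapse}
DC-PV-TE-UW and DC-PV-TE-NUW collapse for a pure scoring rule if and only if that rule is veto.
\end{proposition}
\begin{proof}
The collapse for veto is due to Carleton et al.~\cite{CCH24}. For any other rule, purity gives an $m\geq4$ with $\alpha_1>\alpha_{m-1}$.

We give an election in which half the votes rank $p$ first and the other half rank $q$ above $p$. Then everyone is safe under NUW, and $q$ is unsafe under UW\@. In addition, $q$ will have a witness and condition~(A) will be impossible. Such an election separates the two types.

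If $\alpha_2=\alpha_m$, the vector is plurality. Take three votes with $p$ first. Take three more that rank $q$ above $p$ and have three different first candidates, one of them $q$. Then $p$ is dominant.

If $\alpha_1>\alpha_2>\alpha_m$, take the two votes $q>p>\cdots$ and $p>\cdots>q$. The first is a witness for $q$. The second is a witness for $p$, and so is the pair.

Otherwise $\alpha_1=\alpha_2>\alpha_{m-1}$. Take all rankings with $q$ first, which form a witness for $q$, and all rankings with $p$ first. Add equally many copies of every ranking of the form $q>p>\cdots$ or $p>\cdots>q$. Each added vote gives $p$ the maximum number of points. For any $c,c'\neq p$, some added vote has both in the last two positions. So enough copies make $p$ dominant.
\end{proof}

\section{Conclusion}

We classified the decision and search versions of all eight voter-partition types for the bounded-width pure scoring rules that decide two-candidate elections by majority. For constructive control with ties eliminating, the classification extends to all wide rules. Unless $\p=\np$, it cannot extend as a dichotomy to all pure scoring rules.

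We have not classified wide rules for the ties-promote types or, apart from Borda, for destructive control with ties eliminating. Also, the degree of the polynomial in Theorem~\ref{t:bonus} grows very quickly with the scoring vector. It would be interesting to know whether constructive control by partition of voters for $k$-approval, with ties eliminating, is fixed-parameter tractable in $k$.

\end{document}
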